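# Which Scalar Kernels Make Stein Variational Gradient Descent Parametric? A Classification in Dimension Two and Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a bilinear kernel, Stein Variational Gradient Descent (SVGD) keeps a Gaussian density Gaussian. Liu, Ghosal, Balasubramanian and Pillai (2023) asked how far this pairing of a kernel with a parametric family extends. We study the question for fixed continuous scalar kernels on $\mathbb R^d$, $d\ge2$, and for finite-dimensional families of positive real-analytic densities that satisfy integrability and decay conditions. A kernel that is positive on the diagonal preserves some such family, for a target and all its small perturbations, if and only if it has one of three explicit types. These are the bilinear kernels, rank-one kernels that move particles by Lorentz-type boosts, and a class of ridge kernels of rank at most two. In particular, only bilinear kernels are possible if the rank is at least three or the family has a location parameter. For Gaussians, Gaussian mixtures and Student densities, the kernel must be bilinear even if targets are drawn only from the family. Hence no such kernel yields an SVGD that stays within Gaussian mixtures and updates their weights. For finite particles and analytic kernels positive on the diagonal, the same list gives a dichotomy: the least dimension of an invariant manifold through a generic $N$-particle configuration is either bounded in $N$ or at least $N$.

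## 1 Introduction

Consider the task of approximating a density $\rho^*\propto e^{-V}$ on $\mathbb R^d$ whose normalizing constant is unavailable. Parametric variational inference searches a finite-dimensional family for the best approximation. SVGD (Liu and Wang, 2016) instead moves particles along a velocity field taken from a reproducing kernel Hilbert space (RKHS). Its mean-field limit is a nonlocal PDE (Liu, 2017; Lu et al., 2019; Duncan et al., 2023).

The two approaches meet at the bilinear kernel $1+x^\top y$. Liu and Wang (2018) showed that its fixed points match the first two moments of a Gaussian target. Liu et al. (2023) reduced the dynamics to ODEs for the mean and covariance, and obtained linear convergence and uniform in time particle bounds; see also Chen et al. (2023). The reduction does not need a Gaussian target. The velocity is affine for every target, so the density remains an affine image of the initializer.

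In their discussion, Liu et al. (2023) ask whether other kernels have invariant families of their own. They mention radial kernels on one side, and Gaussian mixtures and elliptical laws on the other. Later work has extended the bilinear example. Stein and Li (2025) treat generalized bilinear kernels and accelerated flows, and Stein et al. (2026) use such kernels with elliptical laws. Balasubramanian et al. (2026) transport the example by diffeomorphisms, which produces matrix-valued kernels, and describe the underlying mechanism as rigid. These are all sufficient conditions. We know of no earlier determination of the kernels for which a reduction exists.

This paper makes three contributions. All concern fixed scalar kernels in dimension $d\geq2$, and the families are those of Assumption 2.1.

- ***Mean-field classification:*** Among kernels positive on the diagonal, we find all that preserve a finite-dimensional family for a target and its small perturbations (Theorem 3.2 and Table 1). Besides the bilinear kernels there are two exceptional types, and we construct invariant families for both. No symmetry, boundedness or universality of the kernel is assumed. The theorem therefore also excludes finite-rank choices such as $(1+x^\top y)^m$ with $m\ge2$.

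- ***Finite-particle lower bound:*** For an analytic kernel that is positive on the diagonal and outside the list, every manifold that passes through a generic $N$-particle configuration and is invariant in the same sense has dimension at least $N$. For kernels in the list, a dimension independent of $N$ suffices (Theorem 3.6).

- ***Targets inside the family:*** Liu et al. (2023) require invariance only for targets that belong to the family. We give two conditions under which this already implies invariance for general targets (Theorem 4.1). For Gaussians, Gaussian mixtures and Student densities, exactly the bilinear kernels remain (Corollary 4.2).

**Table 1.** Scalar kernels with an invariant family. See Definition 3.1 for notation.

| Type | $K(x,y)$ | Rank | An invariant family |
|---|---|---|---|
| Bilinear | $(1,x^\top)B(1,y^\top)^\top$ | $\le d+1$ | Gaussians |
| Lorentz | $\sqrt{q(x)q(y)}$ | $1$ | Hyperboloid laws, when $q=1+\lVert x\rVert^2$ |
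| Ridge | $F'(t_x)F'(t_y)\,\beta(t_x,t_y)$ | $1$ or $2$ | Gaussian regressions on $t_x$ |

## 2 Preliminaries

A *kernel* is a continuous, symmetric, positive semidefinite function $K:\mathbb R^d\times\mathbb R^d\to\mathbb R$ that is not identically zero. It does not depend on time, on the current density or on the target. We write $H$ for its RKHS, call $\dim H$ its *rank*, and set $\kappa(x)=K(x,x)^{1/2}$. Every $u\in H$ is continuous and satisfies $|u|\le\|u\|_H\,\kappa$. If $\int\kappa|g|<\infty$, then
$$\mathcal Kg:=\int K(\cdot,y)g(y)\,dy\in H,\qquad \langle\mathcal Kg,u\rangle_H=\int gu .$$
We apply $\mathcal K$ to vector fields componentwise. Mean-field SVGD with a smooth positive target $\rho^*$ is
$$\dot\rho_t=-\nabla\cdot(\rho_t\,v_{\rho_t,\rho^*}),\qquad v_{\rho,\rho^*}=\mathcal K\big(\rho\nabla\log(\rho^*/\rho)\big).\tag{1}$$
We say that $v_{\rho,\rho^*}$ is *defined* if $\int\kappa\rho\,\|\nabla\log(\rho^*/\rho)\|<\infty$. Derivatives of continuous functions are distributional, and "analytic" means real-analytic.

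**Parametric Families.** Let $\mathcal C=\{\rho_\theta:\theta\in\Theta\}$ be a family of positive probability densities on $\mathbb R^d$, with $\Theta\subset\mathbb R^n$ open and nonempty.

**Assumption 2.1 (Regular family).**

1. The map $(\theta,x)\mapsto\rho_\theta(x)$ is smooth, and $\rho_\theta$ and $\partial_{\theta_i}\rho_\theta$ are analytic in $x$.
2. For each $\theta$, the functions $\partial_{\theta_i}\rho_\theta$ are linearly independent and integrable, with integral zero.
3. For each $\theta$, the function $\kappa\rho_\theta$ is integrable and tends to zero at infinity.

The last part is a boundary condition of the kind used in Stein's identity. For $\rho=\rho_\theta$, let $T_\rho\mathcal C$ be the span of the $\partial_{\theta_i}\rho_\theta$.

**Definition 2.2 (Invariant and closed families).** A regular family $\mathcal C$ is *preserved for the target* $\rho^*$ if, for every $\rho\in\mathcal C$, the velocity $v_{\rho,\rho^*}$ is defined and $\nabla\cdot(\rho v_{\rho,\rho^*})\in T_\rho\mathcal C$.

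- $\mathcal C$ is *invariant* if, for some $\rho^*$, it is preserved for all targets proportional to $\rho^*e^f$, where $f\in C_c^\infty(\mathbb R^d)$ has sufficiently small $C^2$ norm.
- $\mathcal C$ is *closed* if it is preserved for every target in $\mathcal C$.

Preservation is the condition under which (1) reduces to an ODE for $\theta$. A family that is preserved for all strongly log-concave and log-smooth targets is invariant, as one sees by taking $\rho^*$ Gaussian.

**Lemma 2.3.** *If $\mathcal C$ is invariant, then*
$$\partial_j(\rho u)\in T_\rho\mathcal C\qquad\text{for all }\rho\in\mathcal C,\ u\in H,\ 1\le j\le d.\tag{T}$$
*Conversely, a regular family satisfying* (T) *is preserved for every target for which the velocities are defined.*

**The Lie Algebra of a Kernel.** We identify vector fields with first-order differential operators and write $\partial_\xi=\xi\cdot\nabla$. For a linear space $H$ of analytic functions, $\mathfrak g(H)$ denotes the Lie algebra generated by the fields $u\partial_\xi$ with $u\in H$ and $\xi\in\mathbb R^d$. A scalar kernel makes each coefficient $u$ available in every direction, and this is the source of the rigidity below.

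## 3 Invariant Families for General Targets

### 3.1 Mean-Field Analysis

An *exponential polynomial* is a real solution of a homogeneous linear ODE with constant coefficients.

**Definition 3.1 (Three types of kernels).**

- $K$ is *bilinear* if $K(x,y)=(1,x^\top)B(1,y^\top)^\top$ for a positive semidefinite matrix $B$. Equivalently, $H$ consists of affine functions.

- $K$ is a *Lorentz kernel* if $K(x,y)=\sqrt{q(x)q(y)}$, where $q$ is an everywhere positive polynomial of degree at most two.

- $K$ is a *ridge kernel* if
$$K(x,y)=F'(t_x)F'(t_y)\,\beta(t_x,t_y),\qquad t_x=F^{-1}(a^\top x),$$
where $a\ne0$, $F:\mathbb R\to\mathbb R$ is onto with $F'>0$, and either (i) $F$ is an exponential polynomial and $\beta=1$, or (ii) $F$ is a polynomial and $\beta$ is a bilinear kernel of rank two on $\mathbb R$.

**Theorem 3.2 (Classification).** *Let $d\ge2$ and let $K$ be a kernel. If $K$ has rank one, assume that $K(x,x)>0$ for all $x$. Then $K$ has an invariant regular family if and only if it is a bilinear, Lorentz or ridge kernel.*

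**Corollary 3.3.** *Let $d\ge2$ and let $\mathcal C$ be an invariant regular family for $K$. Then $K$ is bilinear in each of the following cases:*

1. *the rank of $K$ is at least three, possibly infinite;*
2. *$\mathcal C$ has a location parameter, in the sense that $\partial_j\rho\in T_\rho\mathcal C$ for all $\rho\in\mathcal C$ and all $j$.*

The threshold three is sharp, since $F(t)=t+t^3$ gives a ridge kernel of rank two that is not bilinear.

The necessity in Theorem 3.2 follows from the next two results. The first is not just a dimension count, because infinitely many independent vector fields leave a given density unchanged when $d\ge2$.

**Theorem 3.4 (From densities to vector fields).** *Let $\mathcal C$ satisfy parts 1 and 2 of Assumption 2.1, and let $H$ be a linear space of continuous functions satisfying* (T). *Suppose that $\rho u$ tends to zero at infinity for some $\rho\in\mathcal C$ and some nonzero $u\in H$. Then $H$ consists of analytic functions and $\dim\mathfrak g(H)<\infty$.*

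**Theorem 3.5 (Algebraic classification).** *Let $d\geq2$ and let $H\neq\{0\}$ be a linear space of analytic functions on $\mathbb R^d$. If $\dim H=1$, assume that its generator has no zeros. Then $\dim\mathfrak g(H)<\infty$ if and only if one of the following holds, with $q$, $F$ and $t_x$ as in Definition 3.1:*

1. *$H$ consists of affine functions;*
2. *$H=\operatorname{span}\{\sqrt q\}$;*
3. *$H=\operatorname{span}\{F'(t_x)\}$, with $F$ an exponential polynomial;*
4. *$H=\operatorname{span}\{F'(t_x),\,t_xF'(t_x)\}$, with $F$ a polynomial.*

The main observation is that an element of $H$ with a double zero along a line must vanish on that whole line. Its zero set therefore contains each of its own tangent hyperplanes. This determines $H$ when $\dim H\ge2$. Rank one needs a separate argument with Poisson brackets.

**Lorentz–SVGD.** Let $u(x)=\sqrt{1+\|x\|^2}$ and $K(x,y)=u(x)u(y)$. Consider the hyperboloid laws (Barndorff-Nielsen, 1978)
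$$\rho\propto u^{-1}\exp(b^\top x-\lambda u),\qquad\lambda>\|b\|.$$
The velocity is $uc$, where $c=\mathbb E_\rho[u\nabla\log(\rho^*/\rho)]$, and $-\nabla\cdot(\rho uc)=\rho\,(\lambda c^\top x-u\,c^\top b)$. Hence (1) becomes
$$\dot b=\lambda c,\qquad\dot\lambda=c^\top b .$$
This is an infinitesimal Lorentz boost of $(\lambda,b)$, and it conserves $\lambda^2-\|b\|^2$.

### 3.2 Finite-Particle Systems

The $N$-particle system is
$$\dot x_i=\frac1N\sum_{j=1}^N\big(\nabla_2K(x_i,x_j)-K(x_i,x_j)\nabla V(x_j)\big),\qquad 1\le i\le N.\tag{2}$$
For the bilinear kernel and a Gaussian target, Liu et al. (2023) show that the particles remain an affine image of the initial cloud. They thus have at most $d^2+d$ degrees of freedom, whatever the value of $N$.

Call an immersed smooth submanifold of the space of $N$ distinct points *invariant* if (2) is tangent to it for all $V=\|x\|^2/2+f$, where $f\in C_c^\infty$ has sufficiently small $C^2$ norm.

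**Theorem 3.6 (Dimension dichotomy).** *Let $d\ge2$. Suppose that $K(x,x)>0$ for all $x$, and that $K$ is analytic in the sense that $H$ consists of analytic functions.*

1. *If $K$ has one of the types in Definition 3.1, every configuration of distinct points lies on an invariant submanifold of dimension at most $\dim\mathfrak g(H)$. This number is finite and independent of $N$.*
2. *Otherwise, for every $N$ and Lebesgue-almost every configuration, each invariant submanifold through it has dimension at least $N$.*

## 4 Targets Inside the Family

A closed family need not be invariant. For example, $\{\mathcal N(\theta e_1,I):\theta\in\mathbb R\}$ is closed for $K(x,y)=1+(x_2^2-1)(y_2^2-1)$, because the velocity is $(\theta^*-\theta)e_1$. This kernel is not in Definition 3.1. The family is too small to detect its second term. We now show that this does not happen for several families used in variational inference.

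Say that $\mathcal C$ is *stable under tilts* if, near each point $(0,\theta_0)\in\mathbb R^d\times\Theta$, there is a smooth map $\Psi$ into $\Theta$ with
$$\rho_{\Psi(\eta,\theta)}(x)\propto e^{\eta^\top x}\rho_\theta(x).$$
Gaussian mixtures have this property. So do exponential families with an open natural parameter set and with $x$ among their sufficient statistics.

**Theorem 4.1 (Closed implies invariant).** *A closed regular family $\mathcal C$ is invariant under either of the following conditions.*

- (a) *$\mathcal C$ is stable under tilts, and $\log(\pi/\pi')$ is not harmonic for some $\pi,\pi'\in\mathcal C$. The latter holds whenever $\mathcal C$ contains a density and a nontrivial dilation of it.*
- (b) *$\mathcal C$ contains all translates of a density $e^{-U}$ such that $\nabla U$ is bounded and the distributional Fourier transform of $U$ has support $\mathbb R^d$.*

**Corollary 4.2.** *Let $d\ge2$, and let $\mathcal C$ be one of the following:*

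- *the family of all nondegenerate Gaussians;*
- *the family of all mixtures of $m$ distinct nondegenerate Gaussians with positive weights;*
- *the Student family with arbitrary location and scatter matrix, and with fixed or varying degrees of freedom $\nu>1$.*

*Let $K$ satisfy part 3 of Assumption 2.1. Then $\mathcal C$ is closed if and only if $K$ is bilinear. In that case the induced ODE leaves the mixture weights and the degrees of freedom constant.*

The first case is a converse to the preservation theorem of Liu et al. (2023).

## 5 Discussion

**Other Related Works.** The connection between finite-dimensional reductions and Lie algebras goes back to Lie and Scheffers (1893). It has been used to study finite-dimensional filters (Hazewinkel and Marcus, 1982) and interest rate models (Björk and Svensson, 2001). Cuchiero et al. (2020) use brackets to steer many points at once. Our bracket arguments follow this tradition.

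The argument by order of vanishing is Lie's classical one for vector fields on a line, and the use of leading Taylor terms is standard (Guillemin and Sternberg, 1964). Lemma D.2 is related to the local classifications of planar Lie algebras by González-López et al. (1992) and of their Hamiltonian cases by Ballesteros et al. (2015). We prove the global statement we need directly.

**Role of the Assumptions.** The restriction $d\ge2$ is necessary. On the line, the rank-three kernel $1+\cos(x-y)$ generates the lifted Möbius group of the circle, familiar from coupled oscillators (Marvel et al., 2009). The orbit of a Gaussian under this group is an invariant family.

The restriction to scalar kernels is also necessary. A basis $X_1,\dots,X_r$ of any finite-dimensional Lie algebra of vector fields gives a matrix-valued kernel $\sum_iX_i(x)X_i(y)^\top$ whose velocities stay in that algebra.

**Projected and Adaptive Dynamics.** Our results concern exact invariance for a fixed kernel. They do not restrict kernels that depend on the current density, such as $K_2$–$K_4$ of Liu et al. (2023). Nor do they restrict projected flows, or flows on the space of mixing measures (Lambert et al., 2022).

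## 6 Conclusion

In dimension at least two, we classified the scalar kernels, positive on the diagonal, for which SVGD has an invariant regular family. Apart from explicit kernels of rank at most two, they are bilinear. Three cases are not classified here: non-analytic families, rank-one kernels that vanish somewhere on the diagonal, and closed families that satisfy neither condition of Theorem 4.1.

## References

- Balasubramanian, K., Banerjee, S. and Korba, A. (2026). Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149.
- Ballesteros, A., Blasco, A., Herranz, F. J., de Lucas, J. and Sardón, C. (2015). Lie–Hamilton systems on the plane: properties, classification and applications. *J. Differential Equations* 258.
- Barndorff-Nielsen, O. (1978). Hyperbolic distributions and distributions on hyperbolae. *Scand. J. Statist.* 5.
- Björk, T. and Svensson, L. (2001). On the existence of finite-dimensional realizations for nonlinear forward rate models. *Math. Finance* 11.
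- Chen, Y., Huang, D. Z., Huang, J., Reich, S. and Stuart, A. M. (2023). Gradient flows for sampling: mean-field models, Gaussian approximations and affine invariance. arXiv:2302.11024.
- Cuchiero, C., Larsson, M. and Teichmann, J. (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2.
- Duncan, A., Nüsken, N. and Szpruch, L. (2023). On the geometry of Stein variational gradient descent. *J. Mach. Learn. Res.* 24.
- González-López, A., Kamran, N. and Olver, P. J. (1992). Lie algebras of vector fields in the real plane. *Proc. London Math. Soc.* 64.
- Guillemin, V. and Sternberg, S. (1964). An algebraic model of transitive differential geometry. *Bull. Amer. Math. Soc.* 70.
- Hazewinkel, M. and Marcus, S. I. (1982). On Lie algebras and finite dimensional filtering. *Stochastics* 7.
- Lambert, M., Chewi, S., Bach, F., Bonnabel, S. and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
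- Lie, S. and Scheffers, G. (1893). *Vorlesungen über continuierliche Gruppen*. Teubner.
- Liu, Q. (2017). Stein variational gradient descent as gradient flow. *NeurIPS*.
- Liu, Q. and Wang, D. (2016). Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*.
- Liu, Q. and Wang, D. (2018). Stein variational gradient descent as moment matching. *NeurIPS*.
- Liu, T., Ghosal, P., Balasubramanian, K. and Pillai, N. S. (2023). Towards understanding the dynamics of Gaussian–Stein variational gradient descent. arXiv:2305.14076.
- Lu, J., Lu, Y. and Nolen, J. (2019). Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.* 51.
- Marvel, S. A., Mirollo, R. E. and Strogatz, S. H. (2009). Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action. *Chaos* 19.
- Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18.
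- Rudin, W. (1991). *Functional Analysis*, 2nd edition. McGraw-Hill.
- Stein, V., Datar, A. and Ay, N. (2026). Well-posed KL-regularized control via Wasserstein and Kalman–Wasserstein KL divergences. arXiv:2602.02250.
- Stein, V. and Li, W. (2025). Towards understanding accelerated Stein variational gradient flow: analysis of generalized bilinear kernels for Gaussian target distributions. arXiv:2509.04008.

## A Proofs for Section 2

For $\rho\in\mathcal C$, put $W_\rho=T_\rho\mathcal C+\mathbb R\rho$. This space has dimension $n+1$, and its elements of integral zero form $T_\rho\mathcal C$. Let $W_\rho^\perp$ be the set of $\phi\in C_c^\infty$ with $\int\phi w=0$ for all $w\in W_\rho$.

**Lemma A.1.** *Let $\mathcal C$ be regular. If $\mathcal K(\rho\nabla\phi)=0$ for all $\rho\in\mathcal C$ and $\phi\in W_\rho^\perp$, then* (T) *holds.*

*Proof.* Pairing with $u\in H$ gives $\int\rho u\,\partial_j\phi=0$ for all $\phi\in W_\rho^\perp$. A linear functional that vanishes on the common kernel of finitely many functionals is a linear combination of them. Hence $\partial_j(\rho u)=w$ for some $w\in W_\rho$. Both $\rho u$ and $w$ are integrable, so testing with cutoffs $\chi(x/R)$ and letting $R\to\infty$ gives $\int w=0$. ∎

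*Proof of Lemma 2.3.* Let $\phi\in W_\rho^\perp$. Subtract the tangency conditions for the targets $\rho^*$ and $\rho^*e^{\epsilon\phi}$ (normalized), with $\epsilon$ small. This gives $\nabla\cdot(\rho\,\mathcal K(\rho\nabla\phi))\in T_\rho\mathcal C$. Testing with $\phi$ yields
$$0=\int\rho\nabla\phi\cdot\mathcal K(\rho\nabla\phi)=\|\mathcal K(\rho\nabla\phi)\|_{H^d}^2,$$
so Lemma A.1 applies. The converse holds because $v_{\rho,\rho^*}\in H^d$. ∎

## B Proofs for Section 3

The proof of Theorem 3.5 is deferred to Appendix D. It does not use the other results.

*Proof of Theorem 3.4.* For $u\in H$, condition (T) shows that the gradient of $\rho u$ is analytic. Hence $u$ is analytic. Write $\mathfrak g=\mathfrak g(H)$ and $\mathcal L_X\rho=\nabla\cdot(\rho X)$, and recall that $[\mathcal L_X,\mathcal L_Y]=\mathcal L_{[X,Y]}$.

**Step I. Every field in $\mathfrak g$ is tangent to $\mathcal C$.** Call an analytic field $X$ tangent if, for all $\theta$,
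$$\mathcal L_X\rho_\theta=\widetilde X\rho_\theta,\qquad\widetilde X=\sum_ic_i(\theta)\partial_{\theta_i}.$$
The coefficients $c_i$ are then smooth. Indeed, near any $\theta$ they solve the linear system obtained by evaluating at $n$ points where the matrix of the $\partial_{\theta_i}\rho_\theta$ is invertible.

Operators in $x$ commute with operators in $\theta$. For tangent $X$ and $Y$ we therefore have
$$\mathcal L_{[X,Y]}\rho_\theta=[\widetilde Y,\widetilde X]\rho_\theta,$$
so $[X,Y]$ is tangent. The generators of $\mathfrak g$ are tangent by (T), and hence so is all of $\mathfrak g$.

**Step II. A space of functions on which $\mathfrak g$ has finite rank.** Fix $\rho$ and $u$ as in the hypothesis and put $\delta(X)=\mathcal L_X\rho/\rho$. By Step I, $\delta(\mathfrak g)$ is finite-dimensional. Let $\mathcal F$ be the space of analytic functions $\phi$ for which $\{X\phi:X\in\mathfrak g\}$ is finite-dimensional. The identities
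$$X(Y\phi)=Y(X\phi)+[X,Y]\phi,\qquad X\delta(Y)=Y\delta(X)+\delta([X,Y])$$
show that every $Y\in\mathfrak g$ maps $\mathcal F$ into itself, and that $\delta(Y)\in\mathcal F$.

**Step III. The space $\mathcal F$ contains local coordinates.** Choose $x_0$ with $u(x_0)\neq0$. Suppose that some $\xi\neq0$ satisfies $\partial_\xi\phi(x_0)=0$ for all $\phi\in\mathcal F$. Take $Y=u\partial_\xi$ and $\phi=\delta(Y)$. By Step II, $Y^m\phi(x_0)=0$ for all $m\ge1$.

By analyticity, $\phi$ equals a constant $c$ on the integral curve of $Y$ through $x_0$. This curve contains a segment of the line $x_0+\mathbb R\xi$, so $\phi=c$ on the whole line. There we have $\partial_\xi(\rho u)=c\rho$. Thus $\rho u$ is monotone on the line and tends to zero at both ends, which contradicts $u(x_0)\ne0$.

Consequently there are $\phi_1,\dots,\phi_d\in\mathcal F$ with independent differentials at $x_0$. A field in $\mathfrak g$ that annihilates them vanishes near $x_0$, and hence everywhere. So $X\mapsto(X\phi_1,\dots,X\phi_d)$ embeds $\mathfrak g$ in a finite-dimensional space. ∎

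*Proof of Theorem 3.2.* If an invariant family exists, Lemma 2.3 and Theorem 3.4 show that $H$ is one of the spaces in Theorem 3.5. Writing $K(x,y)=\sum_iu_i(x)u_i(y)$ for an orthonormal basis of $H$ gives the three types. In rank one, a constant factor is absorbed by rescaling $q$ or the argument of $F$.

For the converse, we exhibit for each type a regular family that satisfies (T) and whose velocities are defined for targets in the family. Such a family is invariant by Lemma 2.3, with $\rho^*$ any of its members.

*Bilinear kernels.* Take the Gaussians, which are mapped to Gaussians by affine flows.

*Lorentz kernels.* Put $u=\sqrt q$. Then $\inf u>0$, $\nabla u$ is bounded, and $u\partial_ju$ is affine. Let $E$ be the span of the products of at most two of $x_1,\dots,x_d,u$, including the constants. Each $u\partial_j$ maps $E$ into itself. Choose a basis $1,S_1,\dots,S_n$ of $E$ and set
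$$\rho_\theta\propto u^{-1}e^{f_\theta},\qquad f_\theta=-\|x\|^2+\sum_i\theta_iS_i,$$
for $\theta$ in a small ball. Gaussian tails give regularity and defined velocities. Moreover $W_{\rho_\theta}=\rho_\theta E$, and $\partial_j(\rho_\theta u)=\rho_\theta\,u\partial_jf_\theta$ lies in this space and has integral zero. This is (T).

*Ridge kernels.* Condition (T) is unaffected by linear changes of coordinates, so take $a=e_1$. Use the coordinates $(t,x')$, where $x_1=F(t)$ and $x'=(x_2,\dots,x_d)$. Let $\mathcal P$ be the finite-dimensional span of $1$, $F$ and the derivatives of $F$. Take the laws
$$t\sim\mathcal N(\mu,\sigma^2),\qquad x'\mid t\sim\mathcal N(p(t),I),\qquad \mu\in\mathbb R,\ \sigma>0,\ p\in\mathcal P^{d-1}.$$
The generators of $\mathfrak g(H)$ are $\partial_t$ and $F'(t)\partial_j$ for $j\ge2$. In case (ii) there are also $t\partial_t$ and $tF'(t)\partial_j$. The space $\mathcal P$ is translation invariant and contains $F'$. In case (ii) it consists of all polynomials of degree at most $\deg F$, so it is also dilation invariant and contains $tF'$. The flows of the generators therefore map the family to itself, which gives (T).

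The scores are spanned by $t-\mu$, $(t-\mu)^2-\sigma^2$ and $(x_j-p_j(t))\psi(t)$, with $\psi$ running over a basis of $\mathcal P$. These functions are linearly independent and centered. Next, $\kappa\rho$ equals $\beta(t,t)^{1/2}$ times the joint density of $(t,x')$, so it tends to zero at infinity. Finally, for $\rho$ and $\rho^*$ in the family, both $\kappa$ and $\kappa\|\nabla\log(\rho^*/\rho)\|$ are at most $Ce^{C|t|}(1+\|x'\|)$. This gives the required integrability. ∎

*Proof of Corollary 3.3.* The first case is immediate from Theorem 3.2. In the second, $H+\mathbb R$ satisfies (T). By Theorems 3.4 and 3.5, it is one of the listed spaces. If it has dimension one, it consists of constants. If it has the fourth form, then $F'(t)(c_0+c_1t)=1$ for some constants $c_0,c_1$, so the polynomial $F$ is affine. In every case $H$ consists of affine functions. ∎

*Proof of Theorem 3.6.* For a field $X$, let $X^{(N)}=(X(x_1),\dots,X(x_N))$. The map $X\mapsto X^{(N)}$ preserves brackets.

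For part 1, $\mathfrak g(H)$ is finite-dimensional by Theorem 3.5. Nagano's theorem (Nagano, 1966) states that a Lie algebra of analytic vector fields has, through each point, an immersed integral submanifold whose tangent spaces are the values of the algebra. Apply it to $\{X^{(N)}:X\in\mathfrak g(H)\}$. Since $K$ has finite rank, the right side of (2) at any configuration equals $X^{(N)}$ for some $X\in H^d$. So the submanifold is invariant.

For part 2, let $\mathcal M$ be invariant. The gradients of $f$ at distinct points can be prescribed freely, up to a common small factor. Subtracting two copies of (2) shows that $(\sum_jK(x_i,x_j)p_j)_{i\le N}$ is tangent to $\mathcal M$ for all $p_1,\dots,p_N\in\mathbb R^d$. The range of the Gram matrix is $\{(u(x_i))_i:u\in H\}$. Hence $X^{(N)}$ is tangent to $\mathcal M$ for all $X\in H^d$, and by taking brackets, for all $X\in\mathfrak g(H)$.

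By Theorem 3.5, $\mathfrak g(H)$ is infinite-dimensional. We can therefore choose inductively a nonzero $X_r\in\mathfrak g(H)$ that vanishes at $x_1,\dots,x_{r-1}$, and a point $x_r$ with $X_r(x_r)\ne0$. The vectors $X_1^{(N)},\dots,X_N^{(N)}$ are independent at this configuration. By analyticity they are independent at almost every configuration. ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* Fix $\rho\in\mathcal C$ and $\phi\in W_\rho^\perp$, and put
$$A=\mathcal K(\rho\nabla\phi)\in H^d,\qquad b=\mathcal K(\rho\phi)\in H.$$
By Lemmas A.1 and 2.3, it suffices to show that $A=0$.

**Condition (a).** For small $\eta$, let $\rho^\eta\propto e^{\eta^\top x}\rho$. Differentiating the definition of stability in $\theta$ gives $e^{\eta^\top x}W_\rho\subset W_{\rho^\eta}$, and the dimensions agree. Hence $\phi e^{-\eta^\top x}\in W_{\rho^\eta}^\perp$.

Let $f=\log(\pi/\pi')$ with $\pi,\pi'\in\mathcal C$. Subtracting the tangency conditions for these two targets gives
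$$\nabla\cdot\big(\rho^\eta\,\mathcal K(\rho^\eta\nabla f)\big)\in W_{\rho^\eta}.$$
Test with $\phi e^{-\eta^\top x}$ and use the symmetry of $K$ to obtain
$$\int\big(A(y)-b(y)\eta\big)\cdot\nabla f(y)\,\rho(y)\,e^{\eta^\top y}\,dy=0 .$$
Each term converges absolutely for small $\eta$, because $\|A\|+|b|\le C\kappa$ and the velocities are defined. The left side is thus holomorphic in a tube over a real ball, and it vanishes on $i\mathbb R^d$ as well. Fourier uniqueness gives
$$\rho A\cdot\nabla f+\nabla\cdot(\rho b\nabla f)=0.\tag{3}$$

Taking for $\pi,\pi'$ two tilts of $\rho$, we find $\nabla(\rho b)=-\rho A$. Equation (3) then reduces to $\rho b\,\Delta f=0$ for every admissible $f$. For some such $f$ the analytic function $\Delta f$ is nonzero on a dense set. Hence $b=0$, and then $A=0$.

For the statement on dilations, suppose that $\log\pi(\lambda x)-\log\pi(x)$ is harmonic. After exchanging the two densities if necessary, $0<\lambda<1$. Then $h=\Delta\log\pi$ satisfies $h(x)=\lambda^{2m}h(\lambda^mx)\to0$ as $m\to\infty$. So $\log\pi$ is harmonic, and $\pi$ is positive, subharmonic and integrable. This contradicts the mean value inequality on large balls.

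**Condition (b).** Testing the tangency condition with $\phi$ gives $\int\rho A\cdot\nabla\log(\pi/\rho)=0$ for all $\pi\in\mathcal C$. Hence
$$z\mapsto\int\rho(y)A(y)\cdot\nabla U(y-z)\,dy$$
is constant. Let $\gamma$ be the standard Gaussian density and put $g=\nabla\cdot(\gamma*(\rho A))\in L^1$. Convolve the last display with $\partial_j\gamma$, and use the identity $\int\partial_jh\,\partial_lU=\int\partial_lh\,\partial_jU$, valid for $h\in W^{1,1}$. This gives
$$\int g(y)\,\partial_jU(y-z)\,dy=0\qquad\text{for all }z\text{ and }j.$$

If $g\in L^1$, $h\in L^\infty$ and $g*h=0$, then $\widehat g$ vanishes on the support of $\widehat h$ (Rudin, 1991, Theorem 9.3). The supports of the $\widehat{\partial_jU}$ cover $\mathbb R^d\setminus\{0\}$, so $g=0$. Since $\widehat\gamma$ has no zeros, $\nabla\cdot(\rho A)=0$. Testing with $\phi$ gives $\|A\|_{H^d}^2=0$. ∎

*Proof of Corollary 4.2.* The three families satisfy parts 1 and 2 of Assumption 2.1. For mixtures, this uses the fact that distinct Gaussian densities are linearly independent over the polynomials.

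Gaussians and their mixtures satisfy condition (a) of Theorem 4.1. For the Student family, take $U$ equal to a multiple of $\log(1+\|x\|^2)$ plus a constant. Its gradient is bounded, and the formula
$$\log(1+\|x\|^2)=\int_0^\infty(1-e^{-s\|x\|^2})\,e^{-s}\,\frac{ds}s$$
shows that $\widehat U$ is strictly negative away from the origin. So condition (b) holds. All three families have a location parameter, and Corollary 3.3 shows that $K$ is bilinear if the family is closed.

Conversely, for a bilinear kernel the velocities are defined and affine. Affine flows map each family to itself and change neither the weights nor $\nu$. ∎

## D Proof of the Algebraic Classification

**Sufficiency.** For each space in Theorem 3.5 there is a finite-dimensional space $E$ that contains $x_1,\dots,x_d$ and is mapped into itself by every $u\partial_j$. In the first case take the affine functions, and in the second add $\sqrt q$. In the last two cases take $\mathcal P+\operatorname{span}\{x_2,\dots,x_d\}$, where $a=e_1$ and $\mathcal P$ is the span of $1,F,F',F'',\dots$, evaluated at $t_x$. Every $X\in\mathfrak g(H)$ then preserves $E$, so its components $Xx_j$ lie in $E$. Hence $\dim\mathfrak g(H)\le d\dim E$.

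From now on, assume that $d\geq 2$ and that $\mathfrak g=\mathfrak g(H)$ is finite-dimensional. Then so is $H$.

### D.1 Restriction to Lines

For a line $\Lambda=\{x_0+s\xi:s\in\mathbb R\}$, let $H_\Lambda$ be the space of restrictions of $H$, viewed as functions of $s$.

**Lemma D.1.** *For every line $\Lambda$:*

1. *There is a finite-dimensional space $E$ of analytic functions of $s$, containing $1$ and $s$, such that $uf'\in E$ for all $u\in H_\Lambda$ and $f\in E$.*
2. *No nonzero element of $H_\Lambda$ has a double zero. In particular, $\dim H_\Lambda\le2$.*
3. *If $\dim H_\Lambda=2$, the Wronskian of a basis has no zeros and belongs to $H_\Lambda$, and each nonzero element of $H_\Lambda$ has at most one zero.*

*Proof.* Since $d\ge2$, there is a unit vector $\zeta\perp\xi$. For $u\in H$ and $X\in\mathfrak g$,
$$\zeta\cdot[u\partial_\xi,X]=u\,\partial_\xi(\zeta\cdot X).$$
Let $E$ be spanned by $1$, $s$ and the restrictions to $\Lambda$ of the functions $\zeta\cdot X$, $X\in\mathfrak g$. Taking $X=u\partial_\zeta$ shows that $H_\Lambda\subset E$. Part 1 follows.

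Let $\mathfrak a\supset H_\Lambda$ be the space of all analytic $u$ with $uf'\in E$ for every $f\in E$. Taking commutators shows that $\mathfrak a$ is closed under $(u,w)\mapsto uw'-wu'$. Fix $s_0$ and choose a nonzero $f\in E$ whose order of vanishing $m\ge1$ at $s_0$ is maximal. If a nonzero $u\in\mathfrak a$ had a double zero at $s_0$, then $uf'$ would be a nonzero element of $E$ of order at least $m+1$. This is impossible. So $u\mapsto(u(s_0),u'(s_0))$ is injective on $\mathfrak a$, which proves part 2.

If $\dim H_\Lambda=2$, then $H_\Lambda=\mathfrak a$. Hence the Wronskian $\omega$ lies in $H_\Lambda$, and it has no zeros by part 2. If $u\in H_\Lambda$ is not a multiple of $\omega$, then $(u/\omega)'=c/\omega$ with $c\neq0$. So $u/\omega$ is strictly monotone. ∎

### D.2 Rank at Least Two

Assume that $\dim H\ge2$. Call a line *good* if $\dim H_\Lambda=2$. For independent $u,w\in H$, the pairs of points $(x,y)$ with $u(x)w(y)\ne u(y)w(x)$ are dense, by analyticity. The line through such a pair is good, and $u$ does not vanish identically on it. Put $H_x=\{u\in H:u(x)=0\}$.

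**Step I. The zero set of a nonzero $u\in H$ is empty or a hyperplane.** Let $u\in H_{x_0}$ and $\ell_u(x)=\nabla u(x_0)^\top(x-x_0)$. If $x\ne x_0$ and $\ell_u(x)=0$, then $u$ has a double zero on the line through $x_0$ and $x$. By Lemma D.1,
$$\ell_u(x)=0\ \Longrightarrow\ u(x)=0.\tag{4}$$
So for $u\neq0$ we have $\ell_u\ne0$, and the zero set of $u$ is a union of hyperplanes. If it contained two, then $u$ would have two zeros on a nonempty open set of lines. One of these would be a good line on which $u\not\equiv0$, contradicting Lemma D.1.

**Step II. All elements of $H_{x_0}$ share a factor.** Let $u,w\in H_{x_0}$ be nonzero and fix $x$. Apply (4) to the element $\ell_w(x)u-\ell_u(x)w$ of $H_{x_0}$. This gives $\ell_w(x)u(x)=\ell_u(x)w(x)$. The function $g_{x_0}=u/\ell_u$ is analytic by (4), and we have shown that it does not depend on $u$. Thus $H_{x_0}=g_{x_0}L$ for a space $L$ of affine functions.

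**Step III. If $H=gL$, with $g$ analytic and $L$ a space of affine functions, then $g$ is constant.** On a good line, $H_\Lambda=\operatorname{span}\{g,sg\}$, and the Wronskian is $g^2$. It has no zeros and belongs to $H_\Lambda$. So $g|_\Lambda$ is an affine function without zeros, that is, a constant. Therefore $g(x)=g(y)$ for a dense set of pairs.

If $H$ has a common zero, Steps II and III show that it consists of affine functions. We may therefore assume that each $H_x$ has codimension one in $H$.

**Step IV. The case $\dim H\geq3$.** Choose $x,y$ with $H_x\ne H_y$. Then $H=H_x+H_y$, and $H_x\cap H_y$ contains some $u\ne0$. The linear parts of $u$ at $x$ and at $y$ vanish on the same hyperplane by Step I, so they are proportional. Hence $g_x$ and $g_y$ are proportional. By Step III, $H$ consists of affine functions.

**Step V. The case $\dim H=2$.** Each point $x$ lies on the zero hyperplane of a generator of $H_x$. Two such hyperplanes are equal or disjoint, because there is no common zero. After a linear change of coordinates, they are the hyperplanes $\{x_1=c\}$. In particular, every line transversal to them is good.

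By Lemma D.1, we can choose a basis $g,w$ of $H$ such that, on the $x_1$-axis, $g>0$ and the function $t=w/g$ satisfies $t'=1/g$. Then $g$ has no zeros in $\mathbb R^d$, and $w(x)=g(x)t(x_1)$ everywhere.

Put $G(x)=g(x)t'(x_1)$. On the line $s\mapsto(s,y+sz)$, with $y,z\in\mathbb R^{d-1}$, the Wronskian is $g^2t'$. Lemma D.1 shows that
$$s\mapsto G(s,y+sz)\quad\text{belongs to }\operatorname{span}\{1,t\}.$$
Differentiate in $y$ and in $z$. For $j\geq2$, both $h(s)=\partial_jG(s,y+sz)$ and $sh(s)$ belong to $\operatorname{span}\{1,t\}$.

Suppose that some such $h$ is not identically zero. Then $h$ and $sh$ form a basis of that space, so $(c_0+c_1s)h(s)=1$ on $\mathbb R$ for some constants. This forces $c_1=0$. Hence $h$ is constant and $t$ is affine. By Step III, $H$ consists of affine functions.

Otherwise $g$ depends only on $x_1$. Let $F$ be the inverse of $t$, defined on the interval $t(\mathbb R)$. Then
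$$g=F'(t),\qquad g\partial_1=\partial_t,\qquad w\partial_1=t\partial_t .$$
By part 1 of Lemma D.1, $F$ lies in a finite-dimensional space preserved by $\partial_t$ and $t\partial_t$. Since $[\partial_t^m,t\partial_t]=m\partial_t^m$, all positive powers of $\partial_t$ have trace zero on this space. So $\partial_t$ is nilpotent there, and $F$ is a polynomial. It maps $t(\mathbb R)$ increasingly onto $\mathbb R$, so $t(\mathbb R)=\mathbb R$. This is the fourth case of Theorem 3.5.

### D.3 Rank One

Let $H=\operatorname{span}\{u\}$ with $u>0$. We first treat the plane.

**Lemma D.2.** *If $d=2$, then $u^2$ is a polynomial of degree at most two, or $\partial_\xi u\equiv0$ for some $\xi\ne0$.*

*Proof.* Let $J(f,h)=\partial_1f\,\partial_2h-\partial_2f\,\partial_1h$, and consider the Poisson bracket $\{f,h\}=uJ(f,h)$. Let $\mathfrak p$ be the Lie algebra generated by $1,x_1,x_2$ under this bracket. The map $f\mapsto\{f,\cdot\}$ sends $x_1$ to $u\partial_2$ and $x_2$ to $-u\partial_1$. It is a homomorphism from $\mathfrak p$ onto $\mathfrak g$ whose kernel is the constants. So $\mathfrak p$ is finite-dimensional.

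At a point $x$, let $\mathfrak p_j(x)$ be the space of Taylor terms of degree $j$ of those $f\in\mathfrak p$ that vanish to order at least $j$ at $x$. Then
$$\dim\mathfrak p=\sum_j\dim\mathfrak p_j,\qquad J(\mathfrak p_i,\mathfrak p_j)\subset\mathfrak p_{i+j-2}.$$
Here $\mathfrak p_0=\mathbb R$ and $\mathfrak p_1$ contains all linear forms. In particular $\partial_\xi\mathfrak p_j\subset\mathfrak p_{j-1}$.

The local flow $\Phi_\tau$ of $X=u\partial_\xi$ preserves $\mathfrak p$, because $f\circ\Phi_\tau=e^{\tau X}f$ for $f\in\mathfrak p$. Its differential therefore identifies $\mathfrak p_j(\Phi_\tau(x))$ with $\mathfrak p_j(x)$. Since $u>0$, any two points are joined by such a flow. So the dimensions of the $\mathfrak p_j$ do not depend on $x$. Let $m$ be the largest index with $\mathfrak p_m\ne0$.

**Case 1: $m\ge3$, or $m=2$ and $\dim\mathfrak p_2=2$.** We first attach to each point a linear form $\ell$, determined up to a scalar.

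Suppose that $m\geq 3$. If $P$ and $Q$ are homogeneous of degrees $i$ and $j$ and $J(P,Q)=0$, Euler's identity gives
$$iP\,dQ=jQ\,dP.\tag{5}$$
Since $2m-2>m$, we have $J(\mathfrak p_m,\mathfrak p_m)=0$. By (5), $\mathfrak p_m=\mathbb RP$ for a single $P$. The linear map $\xi\mapsto J(P,\partial_\xi P)$ takes values in $\mathfrak p_{2m-3}$, which has dimension at most one. So it vanishes at some $\xi\ne0$.

If $\partial_\xi P=0$, then $P$ is a multiple of $\ell^m$ for a linear form $\ell$. Otherwise (5) gives $(\partial_\xi P)^m=cP^{m-1}$ with $c\neq0$. The multiplicity of each complex linear factor of $P$ is then divisible by $m$. Again $P$ is a multiple of $\ell^m$, and $\ell$ can be taken real.

Suppose instead that $m=2$ and $\dim\mathfrak p_2=2$. Binary quadratic forms with the bracket $J$ form a copy of $\mathfrak{sl}_2(\mathbb R)$. The derived algebra of a two-dimensional subalgebra is spanned by a nilpotent element, that is, by a square $\ell^2$.

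In both situations $x\mapsto\ker\ell$ is a direction field preserved by all the flows $\Phi_\tau$. Suppose that it equals $\mathbb R\xi$ at $x$. The flow of $u\partial_\xi$ preserves the direction $\xi$, so the field equals $\mathbb R\xi$ along the entire line $x+\mathbb R\xi$. Two such lines cannot cross. Hence the field is constant, say $\mathbb Re_2$. Its invariance under the flow of $u\partial_1$ gives $\partial_2u=0$.

**Case 2: $m\le2$ and $\dim\mathfrak p_2\le1$.** Then $\dim\mathfrak p\le4$, and $u=\{x_1,x_2\}\in\mathfrak p$. If $u$ is affine, there is nothing to prove. Otherwise $\mathfrak p=\operatorname{span}\{1,x_1,x_2,u\}$, so
$$u\nabla u=R(x)+uc$$
for an affine vector field $R$ and some $c\in\mathbb R^2$. If $c=0$, then $u^2$ is a polynomial of degree at most two. If $c\neq0$, taking the curl shows that $c_2\partial_1u-c_1\partial_2u$ is constant. This constant is zero because $u>0$.

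**Case 3: $m=2$ and $\dim\mathfrak p_2=3$.** We show that this cannot occur. Here $\dim\mathfrak p=6$. The elements of $\mathfrak p$ that vanish to second order at the origin form a subalgebra $\mathfrak s\cong\mathfrak{sl}_2(\mathbb R)$. By Weyl's complete reducibility theorem,
$$\mathfrak p=\mathfrak s\oplus\operatorname{span}\{z_1,z_2\}\oplus\mathbb R$$
as an $\mathfrak s$-module. The middle term is the standard representation, and $dz_1,dz_2$ are independent at the origin. The bracket $\{z_1,z_2\}$ commutes with $\mathfrak s$, so it is constant. It is nonzero, and we normalize it to be $1$.

For $f\in\mathfrak p$, the brackets $\{f,z_1\}$ and $\{f,z_2\}$ are affine in $z=(z_1,z_2)$. Up to sign, they are the partial derivatives of $f$ in the local coordinates $z$. So $f$ is a polynomial of degree at most two in $z$, near the origin and hence everywhere. In particular, $x=Q(z(x))$ for a polynomial map $Q:\mathbb R^2\to\mathbb R^2$ of degree at most two.

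The image of $z$ is open, because its Jacobian is $1/u$. It is also closed, being equal to $\{y:z(Q(y))=y\}$. Thus $z$ is onto, and $dQ$ is invertible everywhere.

It follows that no function $\zeta^\top Q$ with $\zeta\ne0$ has a critical point, so its quadratic part is degenerate. A linear space of degenerate binary quadratic forms has dimension at most one. After a linear change of $z$ with determinant one, $x_1$ and $x_2$ therefore lie in $\operatorname{span}\{1,z_1,z_2,z_2^2\}$. This is a Lie algebra of dimension four, which contradicts $\dim\mathfrak p=6$. ∎

We now return to general $d\ge2$. Lemma D.2 applies to the restriction of $u$ to any affine plane, since the fields $u\partial_\xi$ parallel to the plane generate a finite-dimensional algebra on it.

If $u^2$ is a polynomial of degree at most two, we are in the second case of Theorem 3.5. Otherwise, analyticity provides $x$ and $\xi$ with
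$$\partial_\xi^3(u^2)(x)\ne0,\qquad\partial_\xi u(x)\neq0.$$
Let $\xi'\ne0$ be orthogonal to $a=\nabla u(x)$. On the plane $x+\operatorname{span}\{\xi,\xi'\}$, the function $u^2$ is not a polynomial of degree at most two. By Lemma D.2, $u$ is constant along some direction of this plane. That direction is orthogonal to $a$, so it is $\xi'$. Hence
$$u(x+s\xi+\xi')=u(x+s\xi)\qquad\text{for all }s\in\mathbb R,\ \xi'\perp a .$$
Thus $u(y)=g(a^\top y)$ for a positive analytic function $g$.

Let $t$ be a primitive of $1/g$, and let $F$ be its inverse. Then $g=F'(t)$. Apply part 1 of Lemma D.1 to a line parametrized by $s=a^\top y$. It shows that $F$ lies in a finite-dimensional space preserved by $\partial_t$, so $F$ is an exponential polynomial. It maps $t(\mathbb R)$ increasingly onto $\mathbb R$, so $t(\mathbb R)=\mathbb R$. This is the third case, and Theorem 3.5 is proved. ∎
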